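# The Cost of Stratification in Integration and Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract** Extended Latin hypercube sampling puts one of $N=n^s$ points in each subcube of side $1/n$ and estimates the volume of a regular set with variance $\mathscr O(N^{-1-1/s})$. We show that, for analytic boundaries, it is the subcube property that prevents a better rate. Let $s\ge2$, and consider equal-weight estimators whose points, random or not, are shared equally among $m^s$ subcubes. The mean square error, averaged over arbitrarily small tilts and shifts of a given continuous graph, is at least of order $m^{s-1}/N^2$. When the graph ranges over a ball of analytic functions, the smallest worst-case mean square error has exact order $(m+\log N)^{s-1}/N^2$. We then turn to the sorted random walk for one-dimensional diffusion, with Gaussian initial data and a fixed time step. For the worst case over half-lines and over the output times within a given step, the exact order is $(m+\log N)/N^2$. Thus one point per subsquare limits this mean square error to $N^{-3/2}$, whereas the unrestricted optimum is $N^{-2}\log N$.

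## 1 Introduction

A common way of reducing the variance of a Monte Carlo (MC) quadrature is to spread the nodes evenly over the domain. Stratified sampling [11] and Latin hypercube sampling [17] are the classical examples. For indicator functions, which also arise in particle simulation, such methods gain only a small power of the number of nodes. We ask how much of this limitation is due to the integrand and how much to the even spreading itself.

Let $s\ge2$, let $I:=[0,1)$, and let $\lambda_s$ be Lebesgue measure. A *sample* is a random family $W_1,\dots,W_N$ of points of $I^s$; deterministic families are allowed. For a measurable $A\subset I^s$, the mean square error is

$$\mathscr E(A):=E\Big(\frac1N\sum_{k=1}^N1_A(W_k)-\lambda_s(A)\Big)^2. \tag{1}$$

The sample is *$m$-stratified* if $m^s$ divides $N$ and each subcube $\prod_i[(j_i-1)/m,j_i/m)$ contains exactly $N/m^s$ points. Every sample is $1$-stratified. A $(t,r,s)$-net in base $b$, scrambled or not, is $m$-stratified with $m=b^{\lfloor (r-t)/s\rfloor}$.

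El Haddad, Fakhereddine, Lécot and Venkiteswaran [9] analyzed *extended Latin hypercube sampling* (ELHS), in which $N=n^s$ points form a Latin hypercube sample that is also $n$-stratified. They proved $\mathscr E(A)=\mathscr O(N^{-1-1/s})$ when $A$ is the subgraph of a Lipschitz function in every coordinate direction. They also used ELHS in a sorted random walk for diffusion and observed a variance close to $N^{-1.43}$. He and Wang [12] obtained the order $N^{-1-1/s}$ for scrambled nets. Variance bounds of order $N^{-3/2}$ for sorted simulation of classes of one-dimensional Markov chains are given in [8, 16]; see [13] for a recent account.

The known lower bounds do not tell whether these orders can be improved for smooth problems. Arguments in the manner of Bakhvalov [2] give the order $N^{-1-1/s}$ by using boundaries that oscillate at scale $N^{-1/s}$. The discrepancy bounds of Beck and Alexander [1, 3], extended in [5], use all directions, whereas the normals of the sets in [9] stay in one orthant. Less is known for restricted directions. Bilyk and Mastrianni [4], building on [6], proved that rectangles rotated through an interval of angles have unnormalized discrepancy at least of order $N^{1/5}$, against $N^{1/4}$ for all angles. They point out that the obstacle is to bound from below the Fourier mass of a point set in a sector.

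We show that stratification forces such a lower bound, however small the range of directions. For analytic graphs, the best worst-case mean square error of an $m$-stratified sample has exact order

$$\frac{(m+\log N)^{s-1}}{N^2}. \tag{2}$$

At $m=n$ this is the order of ELHS. At $m=1$ it is the optimum over all samples. Stratifying beyond $m\approx\log N$ makes the best attainable error larger. A related phenomenon is the weakness of regular grids for estimating smooth boundaries [15]. Our bounds hold whatever the positions of the points in the subcubes and whatever the dependence between them.

In Sect. 2 we prove a local lower bound for stratified samples and establish (2). In Sect. 3 we obtain the same order, with $s=2$, for the random walk with Gaussian initial data. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $N$, $m$ and the sample, and $X\asymp Y$ if also $Y\lesssim X$. The Euclidean norm is $|\cdot|$.

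## 2 Numerical Integration

The lower bounds of this section rest on one lemma. Its assumption limits the number of pairs of points at distance about $1/m$ or less. Put $w_m(u,u):=1$ and, for $u\ne u'$,

$$w_m(u,u'):=\min\Big\{1,\frac{(1+\min(|u|,|u'|))^s}{(m|u-u'|)^{s+1}}\Big\}. \tag{3}$$

If a positive measure $\mu$ is carried by a fixed bounded set, then

$$\iint w_m\,d\mu\,d\mu\lesssim\sum_J\mu(J)^2, \tag{4}$$

where $J$ runs over the grid cubes of side $1/m$. This follows from $2\mu(J)\mu(J')\le\mu(J)^2+\mu(J')^2$ and $\sum_{j\in\mathbf Z^s}(1+|j|)^{-s-1}<\infty$.

**Lemma 1.** *Let $\rho$ be a finite measure on $\mathbf R^s$ with bounded density and $\int|u|^s d\rho<\infty$. Let $G$ be a real Borel function, put $\ell_u(b):=G(u)-b\cdot u$, and let $\delta>0$ satisfy*

$$\int_{|b|\le\delta/2}\rho\{u:|\ell_u(b)|<\delta/8\}\,db>0. \tag{5}$$

*Let $m\ge1$ and $M\ge m^s$. Let $\mu$ be a random finite sum of unit Dirac masses such that*

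$$E\iint w_m\,d\mu\,d\mu\le\kappa M^2m^{-s}. \tag{6}$$

*Then $\Delta(b,a):=(\mu-M\rho)\{u:\ell_u(b)<a\}$ satisfies*

$$E\int_{|b|\le\delta}\int_{|a|\le\delta}\Delta(b,a)^2\,da\,db\gtrsim m^{s-1},$$

*with a constant depending only on $s,\rho,G,\delta,\kappa$.*

*Proof.* Denote by $\|\Delta\|$ the $L^2$ norm over $|b|,|a|\le\delta$. Choose a smooth function $0\le\omega(b,a)\le1$ that equals $1$ when $|b|,|a|\le\delta/2$ and vanishes unless $|b|,|a|\le3\delta/4$. Let $\|\cdot\|_\omega$ be the $L^2$ norm with weight $\omega$. Choose a bounded function $\chi$, supported in $[-1,1]$, with $\int\chi=1$ and $\int t^j\chi(t)dt=0$ for $1\le j<s$. For $0<\varepsilon\le\delta/8$ and $h:=\delta/(8m)$, put

$$\psi:=1_{[0,\varepsilon)},\qquad \bar\psi:=\psi*\big(h^{-1}\chi(\cdot/h)\big),\qquad\Psi:=\psi-\bar\psi .$$

Then $\|\bar\psi\|_1\lesssim\varepsilon$ and $\|\bar\psi\|_\infty\lesssim\varepsilon m$. No constant below depends on $\varepsilon$.

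For a finite signed measure $\nu$, let $T\nu(b,a):=\int\Psi(\ell_u(b)-a)\,d\nu(u)$. We have

$$\int\psi(\ell_u(b)-a)\,d(\mu-M\rho)(u)=\Delta(b,a+\varepsilon)-\Delta(b,a).$$

Since $\varepsilon+h\le\delta/4$, Minkowski's inequality gives

$$\|T(\mu-M\rho)\|_\omega\lesssim\|\Delta\|. \tag{7}$$

Moreover $\|T\nu\|_\omega^2=\iint\mathscr K\,d\nu\,d\nu$, where

$$\mathscr K(u,u'):=\iint\omega(b,a)\,\Psi(\ell_u(b)-a)\,\Psi(\ell_{u'}(b)-a)\,da\,db .$$

We estimate this kernel in two ways. First suppose that $r:=|u-u'|>0$ and $|u|\le|u'|$. Write $b=\beta e+b'$, with $e:=(u-u')/r$ and $b'\perp e$. For fixed $b'$, replace $(\beta,a)$ by $t:=\ell_u(b)-a$ and $t':=\ell_{u'}(b)-a$. This affine change of variables has Jacobian $r$, and

$$\frac{\partial\beta}{\partial t'}=\frac1r,\qquad\frac{\partial a}{\partial t'}=-\frac{e\cdot u}r .$$

Hence $\mathscr K=\iint\Psi(t)\Psi(t')H(t,t')\,dt\,dt'$, where $H:=r^{-1}\int\omega\,db'$ satisfies

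$$|H|\lesssim r^{-1},\qquad|\partial_{t'}^sH|\lesssim(1+|u|)^sr^{-s-1}.$$

By Taylor's formula and the moment conditions on $\chi$, we have $|\int\Psi(t')H(t,t')dt'|\lesssim\varepsilon h^s\sup|\partial^s_{t'}H|$. Therefore

$$|\mathscr K(u,u')|\lesssim\frac{\varepsilon^2}r\min\Big\{1,\frac{(1+|u|)^s}{(mr)^s}\Big\}. \tag{8}$$

Secondly, expanding the product of the two factors $\psi-\bar\psi$ gives, for all $u,u'$,

$$\mathscr K(u,u')\ge\iint\omega\,\psi(\ell_u(b)-a)\,\psi(\ell_{u'}(b)-a)\,da\,db-C\varepsilon^2m. \tag{9}$$

From (8) and the assumptions on $\rho$,

$$\|T\rho\|_\omega^2\lesssim\varepsilon^2\int_0^\infty r^{s-2}\min\{1,(mr)^{-s}\}\,dr\lesssim\varepsilon^2m^{1-s}.$$

From (8) and (9), $\mathscr K\ge-C\varepsilon^2m\,w_m$ everywhere. Keeping the integral in (9) when a point is paired with itself, we get

$$\|T\mu\|_\omega^2\ge\varepsilon\int_{|b|\le\delta/2}\mu\{u:|\ell_u(b)|\le\delta/4\}\,db-C\varepsilon^2m\iint w_m\,d\mu\,d\mu .$$

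For each $a\in[\delta/8,\delta/4]$, the first integrand is at least

$$M\rho\{u:|\ell_u(b)|<\delta/8\}+\Delta(b,a)-\Delta(b,-a).$$

Average over these $a$, take expectations, and use (5)–(7) together with the bound on $T\rho$. With $V:=E\|\Delta\|^2$, this yields

$$\varepsilon M\lesssim V+\varepsilon\sqrt V+\varepsilon^2M^2m^{1-s}\lesssim V+\varepsilon^2M^2m^{1-s}.$$

Take $\varepsilon:=\eta m^{s-1}/M$ with a small constant $\eta\le\delta/8$. The last term is then absorbed by the left-hand side. □

Keeping the diagonal of a positive kernel is the idea of the Cassels–Montgomery lemma [18, Chap. 6], and the change of variables is a transversality computation of the kind used in [19]. The subtraction of $\bar\psi$ makes distant pairs cancel, so that only the pairs controlled by stratification can work against the diagonal.

**Proposition 1.** *Let $G$ be continuous on $\overline I^s$ and vanish at some point. Put*

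$$A_{b,a}:=\{u\in I^s:G(u)<a+b\cdot u\}.$$

*For every $\delta>0$, every $m$-stratified sample satisfies*

$$\int_{|b|\le\delta}\int_{|a|\le\delta}\mathscr E(A_{b,a})\,da\,db\gtrsim\frac{m^{s-1}}{N^2},$$

*with a constant depending only on $s$, $G$ and $\delta$.*

*Proof.* Apply Lemma 1 with $M=N$, with $\mu$ the counting measure of the sample, and with $\rho$ the Lebesgue measure on $I^s$. Condition (5) holds because $\{|G|<\delta/16\}$ has positive volume. Condition (6) follows from (4), since $\sum_J\mu(J)^2=N^2m^{-s}$. □

Write $\hat u:=(u_1,\dots,u_{s-1})$. The choice $G(u)=u_s-f(\hat u)$ covers every set in [9, Proposition 1]. The choice $G(u)=|u|^2-1$ covers the ball in the experiments of [9]; the sets $A_{b,a}$ are then parts of balls with nearby centers and radii. Near any of these sets, no sample with one point per subcube improves on $N^{-1-1/s}$. Some averaging is necessary, since a sample can be fitted to a single known set.

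For $s=2$ and affine $G$, we find that point sets with one point per subsquare have discrepancy $\gtrsim N^{1/4}$ for half-planes with normals in any fixed arc. For such point sets, this is the exponent asked about in [4].

We now determine the exact order on an analytic class. Let $\Omega\subset\mathbf C^{s-1}$ be a bounded open neighborhood of $\overline I^{s-1}$, and let $\delta_0>0$. Let $f_0$ be bounded and holomorphic on $\Omega$, with $\delta_0\le f_0\le1-\delta_0$ on $\overline I^{s-1}$. Denote by $\mathscr F$ the set of holomorphic functions $f$ on $\Omega$ that are real on $\overline I^{s-1}$ and satisfy $\sup_\Omega|f-f_0|\le\delta_0$. Put

$$A_f:=\{u\in I^s:u_s<f(\hat u)\}.$$

If the first partial derivatives of $f_0$ are negative on $\overline I^{s-1}$ and $\delta_0$ is small, all these sets satisfy the hypothesis of [9, Proposition 1] with a common Lipschitz constant.

The upper bounds use two classical tools. The first is Bernstein's estimate [21, Chap. 8]. Suppose that a function is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and sum of semi-axes $R>1$. Then its Chebyshev truncation of degree $d$ has error at most $2BR^{-d}/(R-1)$ on $[-1,1]$. The second is the convexity argument behind balanced sampling [7].

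**Lemma 2.** *Let a probability space be divided into finitely many cells of equal measure. Let $\mathscr V$ be a space of integrable functions, of dimension at most $K$, that contains the constants. There is a random function $\pi\ge0$, constant on each cell and nonzero on at most $K$ cells, such that $E\pi=1$ and $\int g\pi=\int g$ for all $g\in\mathscr V$.*

*Proof.* The nonnegative functions that are constant on cells and satisfy these integral identities form a compact polytope containing the function $1$. A vertex is nonzero on at most $K$ cells, since otherwise it could be perturbed in two opposite directions within the polytope. Write $1$ as a convex combination of vertices, and draw a vertex with the corresponding probabilities. □

**Proposition 2.** *For $N\ge2$ and $m^s$ dividing $N$,*

$$\inf\ \sup_{f\in\mathscr F}\mathscr E(A_f)\asymp\frac{(m+\log N)^{s-1}}{N^2},$$

*where the infimum is over all $m$-stratified samples and the constants depend only on $s$ and $\mathscr F$. The upper bound is achieved by a sample whose estimator is unbiased for every integrable function.*

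*Proof.* Fix an $m$-stratified sample and put $V:=N^2\sup_f\mathscr E(A_f)$. For $G(u)=u_s-f_0(\hat u)$ and small $(b,a)$, we have $A_{b,a}=A_f$ with

$$f=(f_0+a+\hat b\cdot\hat u)/(1-b_s)\in\mathscr F.$$

So $V\gtrsim m^{s-1}$ by Proposition 1.

To prove $V\gtrsim(\log N)^{s-1}$, we may assume that $N$ is large and $V\le(\log N)^{s-1}$. We show that such an accurate sample must be evenly spread in a thin layer around the graph of $f_0$. Put $M:=\sqrt N$ and $v:=M(u_s-f_0(\hat u))$. Let $g_1,g_2$ be holomorphic and bounded by $\delta_0M$ on $\Omega$, with $g_1\le g_2$ on $\overline I^{s-1}$. Then $f_0+g_i/M\in\mathscr F$. Hence the number of sample points with $g_1(\hat u)\le v<g_2(\hat u)$ equals $M\int(g_2-g_1)$, up to an error of mean square at most $4V$.

In the coordinates $(\hat u,v)$, let $\mu$ count the points in $B:=I^{s-1}\times[-2,2)$, and let $\rho$ be Lebesgue measure on $B$. Put $q:=\lfloor\eta\log N\rfloor$. For a grid cube $J\subset B$ of side $1/q$ and center $(y,v_0)$, take

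$$g_1:=v_0-P,\quad g_2:=v_0+P,\qquad P(\hat u):=\frac{2^s}q\prod_{i<s}\Big(\frac{\sin q(u_i-y_i)}{q(u_i-y_i)}\Big)^2 .$$

On $\Omega$ we have $|P|\le2^se^{Cq}$, so these functions are admissible if the constant $\eta$ is small. The cube $J$ lies between their graphs, and $\int P\lesssim q^{-s}$. Consequently

$$E\mu(J)^2\lesssim M^2q^{-2s}+V\lesssim M^2q^{-2s}.$$

By (4), condition (6) holds with $q$ in place of $m$. Apply Lemma 1 with $G=v$ and $\delta=1/(4s)$. Each $\Delta(b,a)$ is the counting error for $g_1=-2$ and $g_2=(a+\hat b\cdot\hat u)/(1-b_s)$. Thus $E\Delta(b,a)^2\le4V$, and $V\gtrsim q^{s-1}$.

For the upper bound, apply Bernstein's estimate in each variable. There is $d\lesssim\log N$ such that every $f\in\mathscr F$ is within $1/N$, on $\overline I^{s-1}$, of a polynomial of degree at most $d$ in each variable. Use Lemma 2 on $I^{s-1}$ with cubic cells of side $1/N$. Let $\mathscr V$ be spanned by these polynomials and the indicators of the grid cubes of side $1/m$. We may take $K=m^{s-1}+(d+1)^{s-1}$.

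The measure $\pi(\hat u)\,du$ on $I^s$ is carried by at most $K$ vertical tubes and gives mass $m^{-s}$ to each subcube. In each subcube, place the portions of tubes end to end, each traversed upward, and cut the result into $N/m^s$ consecutive pieces of mass $1/N$. Given $\pi$, draw one point in each piece, independently, with density $N\pi(\hat u)$. The sample is $m$-stratified, and it is unbiased because $E\pi=1$.

Given $\pi$, the estimator of $\lambda_s(A_f)$ has mean $\int f\pi$, which is within $2/N$ of $\int f$. Its conditional variance is at most $1/(4N^2)$ times the number of *mixed* pieces, that is, pieces meeting both $A_f$ and its complement.

The functions of $\mathscr F$ have a common Lipschitz constant, so each vertical column of subcubes contains a bounded number of mixed subcubes. These subcubes contain $\mathscr O(K)$ junctions between portions of tubes in all. A mixed piece without a junction lies in one tube and meets the slice between the heights $\inf f$ and $\sup f$, taken over the base of that tube. This slice has mass $\mathscr O(1/N)$, so it meets a bounded number of such pieces. Thus $\mathscr O(K)$ pieces are mixed, and $\mathscr E(A_f)\lesssim K/N^2$. □

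The construction resolves the direction transverse to the boundary very finely and leaves a smooth integral in the other directions. This is the principle of preintegration [10], realized here with equal weights and without locating the boundary.

## 3 Simulation of Diffusion

Let $c_0$ be a probability density and $D>0$. We consider

$$\frac{\partial c}{\partial t}=D\frac{\partial^2c}{\partial x^2}\quad(x\in\mathbf R,\ t>0),\qquad c(\cdot,0)=c_0, \tag{10}$$

and put $F(a,t):=\int_{-\infty}^ac(x,t)dx$. Fix a time step $\Delta t$, let $t_p:=p\Delta t$, and denote by $\Phi$ the standard normal distribution function.

The random walk of [9] starts from positions with $F(x_k^0,0)=(2k-1)/(2N)$. At step $p$, the particles are relabeled so that $x_1^p\le\dots\le x_N^p$. A sample in $I\times(0,1)$ is labeled by increasing first coordinate, and $U_k^p$ denotes the second coordinate of its $k$th point. The particles move according to

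$$x_k(t):=x_k^p+\sqrt{2D(t-t_p)}\,z_k^p,\qquad z_k^p:=\Phi^{-1}(U_k^p),\qquad t_p\le t\le t_{p+1}. \tag{11}$$

The value $t=t_{p+1}$ gives the update in [9]. Other output times are reached by shortening the last step. With $F_N(a,t):=N^{-1}\#\{k:x_k(t)<a\}$, we measure the error during step $p$ by

$$\mathscr E_p:=\sup_{a\in\mathbf R,\ t_p\le t\le t_{p+1}}E\big(F_N(a,t)-F(a,t)\big)^2. \tag{12}$$

A *scheme* is any rule for producing the successive samples. It may be biased, and it may depend on the data, the positions and the earlier samples, but not on the output parameters $a$ and $t$. It is $m$-stratified if all its samples are. In this generality $t$ has to vary in (12), because a scheme could send the particles to the exact quantiles at one prescribed time.

**Proposition 3.** *Let $c_0$ be bounded, with finite second moment, and let $p\ge0$. Every $m$-stratified scheme satisfies $\mathscr E_p\gtrsim m/N^2$, with a constant depending only on $c_0,D,\Delta t,p$.*

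*Proof.* We may assume $\mathscr E_p\le m/N^2$. Choose $a_i$ with $F(a_i,t_p)=i/m$ for $1\le i<m$. The probability that $|F_N-F|(a_i,t_p)>2/m$ for some $i$ is at most $m^4/(4N^2)\le1/4$. By monotonicity, the event

$$\sup_a|F_N(a,t_p)-F(a,t_p)|\le3/m$$

has probability at least $3/4$. We condition on it.

Let $\mu$ count the points $u_k:=(x_k^p,z_k^p)$. Since $c(\cdot,t_p)$ is bounded, an interval of length $1/m$ contains $\mathscr O(N/m)$ particles. Their ranks are consecutive, so their sample points lie in a bounded number of columns of the stratification. The image under $\Phi$ of an interval of length $1/m$ meets at most two rows. Hence every square of side $1/m$ has $\mu$-mass $\mathscr O(N/m^2)$, and

$$\int w_m(u,u')\,d\mu(u')\lesssim(1+|u|)^2N/m^2 .$$

The empirical distribution functions of the $x_k^p$ and of the $z_k^p$ are within $3/m$ of fixed distribution functions with finite second moments. The function $\min(x^2,m)$ has total variation $2m$, so its sum over either coordinate is $\mathscr O(N)$. For $S:=[-\sqrt m,\sqrt m]^2$, this gives $\int_S|u|^2d\mu\lesssim N$ and $\mu(\mathbf R^2\setminus S)\lesssim N/m$. Treating separately the pairs with a point in $S$ and the other pairs, we obtain $\iint w_m\,d\mu\,d\mu\lesssim N^2/m^2$.

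Apply Lemma 1 with $s=2$, $M=N$, $d\rho=c(x,t_p)\Phi'(z)\,dx\,dz$ and $G(x,z)=x+\beta_0z$, where $\beta_0:=\frac12\sqrt{2D\Delta t}$. Choose $\delta<1/2$ so small that $\beta:=(\beta_0-b_2)/(1-b_1)$ lies in $(0,2\beta_0)$ for $|b|\le\delta$. Condition (5) holds because $x+\beta z$ has a positive density under $\rho$. Finally,

$$\Delta(b,a)=N(F_N-F)\Big(\frac a{1-b_1},\ t_p+\frac{\beta^2}{2D}\Big),$$

whose conditional mean square is at most $\frac43N^2\mathscr E_p$. □

In particular, $\mathscr E_p\gtrsim N^{-3/2}$ for ELHS, for simple stratified sampling, and for nets with fixed base and quality parameter.

The logarithmic term needs a new argument. There is now a single initial datum, and the perturbations $P$ of Sect. 2 are not available. We replace them by analytic continuation in the direction of a half-plane.

**Lemma 3.** *Fix $R>0$ and an arc $\Theta$ of the unit circle, of positive length. For large $N$, any points $u_1,\dots,u_N\in\mathbf R^2$ with $|u_k|\le R\sqrt{\log N}$ satisfy*

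$$\mathscr D:=\int_\Theta\int_{\mathbf R}\big(\#\{k:u_k\cdot\theta<a\}-N\Phi(a)\big)^2\,da\,d\theta\gtrsim(\log N)^{3/2}.$$

*Proof.* Put $\Lambda:=\log N$. We may assume that $\Theta$ is closed and shorter than a half-circle, and that $\mathscr D\le\Lambda^{3/2}$. Let $\mu$ count the points, and put

$$\rho(u):=\frac N{2\pi}e^{-|u|^2/2},\qquad\nu:=\mu-\rho\,du,\qquad\hat\nu(\xi):=\int e^{-i\xi\cdot u}d\nu(u).$$

Let $\Gamma:=\{\tau\theta:\tau>0,\ \theta\in\Theta\}$. Plancherel's identity in $a$ gives

$$\mathscr D=\frac1\pi\int_\Gamma|\hat\nu(\xi)|^2|\xi|^{-3}d\xi. \tag{13}$$

*Low frequencies.* We claim that, for some constant $0<\alpha\le1/4$,

$$|\hat\nu|\le N^{1-\alpha}\quad\text{on}\quad\Sigma:=\{|\xi|\le\alpha\sqrt\Lambda\}\cup\{\xi\in\Gamma:|\xi|\le N^{1/4}\}. \tag{14}$$

The function $\hat\nu$ is bounded by $2N$ and has Lipschitz constant $\mathscr O(N\sqrt\Lambda)$. Suppose that $|\hat\nu(\xi)|=yN$ at a point of $\Gamma$ with $|\xi|\le N^{1/4}$. Then $|\hat\nu|\ge yN/2$ on a disc of radius $\asymp y/\sqrt\Lambda$ about $\xi$, a fixed proportion of which lies in $\Gamma$. By (13), $y^4N^{5/4}/\Lambda\lesssim\Lambda^{3/2}$, and so $y\le N^{-1/4}$.

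For $0<\tau\le\alpha\sqrt\Lambda$, consider the entire function

$$\phi\mapsto\frac1N\sum_ke^{-i\tau u_k\cdot(\cos\phi,\sin\phi)}-e^{-\tau^2/2}.$$

It is bounded by $2N^{2R\alpha}$ for $|\operatorname{Im}\phi|\le1$, and by $N^{-1/4}$ on a real interval corresponding to $\Theta$. The two-constants theorem [20, Sect. 4.3] bounds it on $[0,2\pi]$ by $(N^{-1/4})^\varpi(2N^{2R\alpha})^{1-\varpi}$. Here $\varpi>0$ is a lower bound for the harmonic measure of that interval in the slit strip, and depends only on $\Theta$. For small $\alpha$, this proves (14).

*Localization.* Let $H\ge2/\alpha$ be a constant to be fixed below, and put

$$h:=H/\sqrt\Lambda,\qquad\beta:=1/(4H^2),\qquad B:=\{x:|x|\le1/(2h)\}.$$

Until $H$ is fixed, implied constants do not depend on it, and $N$ is large in terms of $H$. Let $W\ge0$ be a nonzero smooth function supported in the unit disc. Let $V\in\{W,W^2\}$, $x\in B$ and $1\le r\le N^{\beta/2}$. We show that

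$$\Big|\int V\Big(\frac{u-x}h\Big)e^{-i\xi\cdot u}d\nu(u)\Big|\lesssim\frac{\rho(x)h^2}r \tag{15}$$

whenever the disc with center $\xi$ and radius $2r/h$ lies in $\Sigma$.

To compensate for the variation of the Gaussian density, put

$$\gamma_x(u):=\frac{e^{-|u-x|^2}}{\rho(u)}=\frac{2\pi}Ne^{|x|^2}e^{-|u-2x|^2/2},\qquad\nu_x:=\gamma_x\nu=\gamma_x\mu-e^{-|u-x|^2}du .$$

We have $e^{|x|^2}\le N^\beta$, $e^{-1/(2h^2)}=N^{-2\beta}$ and $2\beta\le\alpha$. If the disc with center $\xi'$ and radius $1/h$ lies in $\Sigma$, then (14) gives

$$|\hat\nu_x(\xi')|\lesssim N^{\beta-1}\int e^{-|\zeta|^2/2}|\hat\nu(\xi'-\zeta)|\,d\zeta\lesssim N^{-\beta}. \tag{16}$$

This applies in particular when $|\xi'|\le1/h$. Take a Schwartz function $g\ge0$ with $g\ge1$ on the unit disc and $\hat g$ supported in that disc. By (16), $\int g((u-y)/h)\,d\nu_x=\mathscr O(N^{-\beta})$ for all $y\in\mathbf R^2$. Since $\gamma_x\mu$ is positive, it follows that every disc of radius $h$ has $|\nu_x|$-mass $\mathscr O(h^2)$.

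The integral in (15) equals

$$\rho(x)\int\tilde V\Big(\frac{u-x}h\Big)e^{-i\xi\cdot u}d\nu_x(u),\qquad\tilde V(v):=V(v)e^{-hx\cdot v+h^2|v|^2/2}.$$

Each derivative of $\tilde V$ is bounded uniformly, because $h|x|\le1/2$ and $h\le1$. A smooth frequency cutoff therefore gives $\tilde V=V_1+V_2$, where $\hat V_1$ is supported in the disc of radius $r$ and

$$\|\hat V_1\|_1\lesssim1,\qquad|V_2(v)|\lesssim r^{-1}(1+|v|)^{-3}.$$

By (16), $V_1$ contributes $\mathscr O(\rho(x)N^{-\beta})$. By the mass bound, $V_2$ contributes $\mathscr O(\rho(x)h^2/r)$. As $N^{-\beta}\le h^2/r$, this proves (15).

*The local lower bound.* Note that $\rho(u)\asymp\rho(x)$ for $x\in B$ and $|u-x|\le h$. Use (15) with $V=W^2$, $\xi=0$ and $r=\alpha H/2$. Fixing $H$ large enough, we obtain

$$\sum_kW\Big(\frac{u_k-x}h\Big)^2\gtrsim\rho(x)h^2,\qquad x\in B. \tag{17}$$

Let $\Theta'$ be the middle third of $\Theta$. Choose $0<\eta<1/4$ so that the disc with center $\theta$ and radius $2\eta$ lies in $\Gamma$ for all $\theta\in\Theta'$. Put $\tau_0:=N^{\beta/2}$ and

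$$S(x,\xi):=\sum_kW\Big(\frac{u_k-x}h\Big)e^{-i\xi\cdot u_k}.$$

For $x\in B$, $\theta\in\Theta'$ and $0\le\tau\le\tau_0$, we have

$$|S(x,\tau\theta)|\lesssim\frac{\rho(x)h^2}{1+h\tau}.$$

Indeed, if $\eta h\tau\ge1$, use (15) with $r=\eta h\tau$ and integrate the contribution of $\rho\,du$ by parts. Otherwise use $|S(x,\tau\theta)|\le S(x,0)$ and (15) with $\xi=0$, $r=1$. Hence

$$\int_0^{\tau_0}|S(x,\tau\theta)|^2d\tau\lesssim\rho(x)^2h^3 .$$

On the other hand, the positivity of the Fejér kernel and (17) give, for all $L>0$,

$$2\int_0^L|S(x,\tau\theta)|^2d\tau\ge\int_{-L}^L\Big(1-\frac{|\tau|}L\Big)|S(x,\tau\theta)|^2d\tau\gtrsim L\rho(x)h^2 .$$

Take $L=C\rho(x)h$ with $C$ large. Comparing the two estimates shows that $L>\tau_0$ and that the integral over $[\tau_0,L]$ is at least $\rho(x)^2h^3$. Thus

$$\int_{\tau_0}^\infty|S(x,\tau\theta)|^2\,\frac{d\tau}{\tau^2}\gtrsim h. \tag{18}$$

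*Summation.* Let $\Gamma':=\{\tau\theta:\tau\ge\tau_0,\ \theta\in\Theta'\}$. Integrate (18) over $x\in B$ and $\theta\in\Theta'$, extend the integration in $x$ to $\mathbf R^2$, and apply Plancherel's identity in $x$. We get

$$\frac1h\lesssim\int_{\Gamma'}\int_{\mathbf R^2}h^4|\hat W(h\zeta)|^2\,|\hat\mu(\xi+\zeta)|^2\,d\zeta\,\frac{d\xi}{|\xi|^3}.$$

If $|\zeta|\le\eta|\xi|$, then $\xi+\zeta\in\Gamma$ and $|\xi+\zeta|\asymp|\xi|$. Since $\hat\mu(\xi)=\hat\nu(\xi)+Ne^{-|\xi|^2/2}$, this region contributes $\mathscr O(h^2(\mathscr D+1))$ by (13). In the remaining region, $h|\zeta|\ge\eta h\tau_0$ exceeds a fixed positive power of $N$. As $\hat W$ decays faster than every power and $|\hat\mu|\le N$, that region contributes $\mathscr O(h^2)$. Consequently $\mathscr D+1\gtrsim h^{-3}\asymp\Lambda^{3/2}$. □

**Proposition 4.** *Let $c_0$ be a centered Gaussian density and let $p\ge0$. For $N\ge2$ and $m^2$ dividing $N$,*

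$$\inf\mathscr E_p\asymp\frac{m+\log N}{N^2},$$

*where the infimum is over all $m$-stratified schemes and the constants depend only on $c_0,D,\Delta t,p$. Moreover, there is an $m$-stratified scheme with independent, identically distributed samples, in which each $U_k^p$ is uniform on $I$, such that*

$$\mathscr E_p\le C(p+1)\frac{m+\log N}{N^2}\qquad\text{for all }p\ge0,$$

*with $C$ depending only on $c_0,D,\Delta t$.*

*Proof.* Put $\Lambda:=\log N$ and $V:=N^2\mathscr E_p$. In view of Proposition 3, the lower bound follows if $V\gtrsim\Lambda$ for large $N$.

Let $\sigma^2$ be the variance of $c(\cdot,t_p)$, and put $u_k:=(x_k^p/\sigma,z_k^p)$. As $t$ runs over $[t_p,t_{p+1}]$, the direction of $(\sigma,\sqrt{2D(t-t_p)})$ describes an arc $\Theta$. For $\theta\in\Theta$ and $a\in\mathbf R$, the counting error in Lemma 3 has mean square at most $V$.

Let $\theta_1,\theta_2$ be the endpoints of $\Theta$. The parallelogram defined by $-2\sqrt\Lambda\le u\cdot\theta_i<2\sqrt\Lambda$, $i=1,2$, lies in a disc $|u|\le R\sqrt\Lambda$ with a constant $R\ge2$. Its complement is a union of four half-planes, so the number $Y$ of points outside it satisfies $EY^2\lesssim V+1$. Move these points to the origin. Each counting error changes by at most $Y$, and its absolute value becomes $N\Phi(-|a|)$ for $|a|>R\sqrt\Lambda$. Applying Lemma 3 to every realization gives $\Lambda^{3/2}\lesssim\sqrt\Lambda\,(V+1)$, as required.

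For the upper bound, use Lemma 2 on $I$, with $N$ cells of length $1/N$. Let $\mathscr V$ be spanned by the indicators of the $m$ *rows* $[(i-1)/m,i/m)$ and by the functions

$$z^j\,1_{\{|z|\le2\sqrt\Lambda\}},\qquad z=\Phi^{-1}(u),\quad0\le j\le d .$$

At most $K:=m+d+1$ cells are *active*, in the sense that $\pi>0$ on them. We can choose $d\lesssim\Lambda$ so that

$$\Big|\int_IF\big(y-\beta\Phi^{-1}(u),0\big)(\pi(u)-1)\,du\Big|\lesssim\frac1N,\qquad y\in\mathbf R,\quad0\le\beta\le\sqrt{2D\Delta t}. \tag{19}$$

Indeed, $|\Phi(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}$ for complex $\zeta$. So $z\mapsto F(y-\beta z,0)$ is bounded by $N^C$ inside the ellipse with foci $\pm2\sqrt\Lambda$ and sum of semi-axes $4\sqrt\Lambda$. On $[-2\sqrt\Lambda,2\sqrt\Lambda]$, Bernstein's estimate gives an approximation error $2N^C2^{-d}$, which is at most $1/N$ for a suitable $d\lesssim\Lambda$. The set where $|\Phi^{-1}(u)|>2\sqrt\Lambda$ has the same mass under $\pi\,du$ and $du$, and this mass is at most $N^{-2}$. This proves (19).

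At each time step, independently of the other steps, draw $\pi$ and generate the sample as follows.

*Assign the ranks to rows.* Draw a uniform permutation $\varsigma$ of $\{1,\dots,m\}$. Row $i$ receives the ranks $k\equiv\varsigma(i)\pmod m$.

*Assign the ranks to cells.* In each row, visit the active cells in turn. Let $q$ be the $\pi$-mass of the current cell divided by the total mass of this cell and the later cells of the row. Let $k_1<k_2<\cdots$ be the ranks of the row that are still unassigned. Select among them by systematic sampling: with a fresh uniform variable $\xi\in I$, give rank $k_j$ to the current cell when

$$e_j:=\lfloor jq+\xi\rfloor-\lfloor(j-1)q+\xi\rfloor=1 .$$

*Place the points.* Independently, draw the first coordinate of point $k$ uniformly in $[(k-1)/N,k/N)$ and its second coordinate $U_k$ uniformly in the cell of $k$.

The sample is $m$-stratified. Since $Ee_j=q$, each $U_k$ has conditional density $\pi$ given $\pi$, and is therefore uniform. Let $h_k(u)\in[0,1]$ be fixed functions, nonincreasing in both $k$ and $u$. We claim that

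$$E\Big(\sum_kh_k(U_k)-\sum_k\int_Ih_k\pi\Big)^2\le m+4K+1. \tag{20}$$

To see this, reveal the random choices in order, starting from $\pi$, and add the mean squares of the martingale increments.

After the choice of $\varsigma$, the conditional mean is $\sum_ia_{i,\varsigma(i)}$, where

$$a_{ij}:=\sum_{k\equiv j\ (\mathrm{mod}\ m)}m\int_{\text{row }i}h_k\pi .$$

Monotonicity in $k$ gives $|a_{ij}-a_{ij'}|\le1$. Let $\bar a_i$ be the mean of $a_{ij}$ over $j$. For $m\ge2$, Hoeffding's variance formula [14] bounds the variance of this permutation sum by $(m-1)^{-1}\sum_{i,j}(a_{ij}-\bar a_i)^2\le m$. For $m=1$ the variance is zero.

A choice of $\xi$ with $q<1$ changes the conditional mean by $\sum_j(e_j-q)(h'_{k_j}-h''_{k_j})$. Here $h'_k$ and $h''_k$ are the $\pi$-averages of $h_k$ over the current cell and over the later cells of the row. Both are nonincreasing in $k$, with values in $[0,1]$, and the partial sums of $e_j-q$ lie in $(-1,1)$. By Abel summation, the change is at most $2$ in absolute value. There is no change when $q=1$. These choices contribute at most $4K$.

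The last stage contributes at most the expected sum, over $k$, of the oscillation of $h_k$ on the cell of $k$. That cell is uniformly distributed among the $N$ cells, and the $N$ oscillations of $h_k$ add up to at most $1$. The contribution is thus at most $1$, which proves (20).

Now fix $a$ and $t\in[t_p,t_{p+1}]$. Let $\pi_0,\dots,\pi_p$ be the densities drawn at the successive steps. Put $\beta_j:=\sqrt{2D\Delta t}$ for $j<p$ and $\beta_p:=\sqrt{2D(t-t_p)}$. Define nonincreasing functions with values in $[0,1]$ by

$$g_{p+1}:=1_{(-\infty,a)},\qquad g_j(x):=\int_Ig_{j+1}\big(x+\beta_j\Phi^{-1}(u)\big)\pi_j(u)\,du .$$

Put $Y_j:=\sum_kg_j(x_k^j)$ for $j\le p$ and $Y_{p+1}:=NF_N(a,t)$. Given all the $\pi_j$, this sequence is a martingale. Because the particles are sorted, the functions $h_k(u):=g_{j+1}(x_k^j+\beta_j\Phi^{-1}(u))$ are nonincreasing in $k$ and $u$. They are independent of all the choices made at step $j$. Hence (20) gives

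$$E(Y_{p+1}-Y_0)^2\le(p+1)(m+4K+1).$$

The initial positions are midpoint quantiles and $g_0$ is monotone, so $|Y_0-N\int g_0c_0|\le1$. Finally,

$$\int g_0c_0=\int_{I^{p+1}}F\Big(a-\sum_j\beta_j\Phi^{-1}(u_j),0\Big)\prod_j\pi_j(u_j)\,du .$$

Replacing $\pi_p,\dots,\pi_0$ successively by $1$ turns this integral into $F(a,t)$. Each replacement changes it by $\mathscr O(1/N)$, by (19). The changes are orthogonal, since the $\pi_j$ are independent with mean $1$. Therefore $\mathscr E_p\lesssim(p+1)K/N^2$, with a constant independent of $p$. □

Proposition 4 covers the initial datum $c_0(x)=e^{-x^2}/\sqrt\pi$ used in [9].

## 4 Conclusion

We have determined the order of the best worst-case mean square error, at every level of stratification, for volumes under analytic graphs and for the sorted random walk with Gaussian initial data. With one point per subcube, the orders are $N^{-1-1/s}$ and $N^{-3/2}$, and no choice of permutations, scrambling or correlation can lower them. Without that constraint, the orders are $N^{-2}(\log N)^{s-1}$ and $N^{-2}\log N$.

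The results concern equal-weight estimators. For diffusion, the lower bounds require the output time to vary within a step, and we have not determined the sharp dependence on the number of steps. The constructions serve to establish the orders: they do not keep the Latin property in all coordinates, and we have not studied their computational cost. Whether the logarithmic orders can be reached by Latin hypercube samples is left open.
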